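# Independent Component Analysis in One Pass: Learned Algebraic Solutions for Dense and Sparse Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial code for a linear mixture of $N$ independent sources can be sought in two ways. Algebraic solutions diagonalize a weighted correlation matrix, and break down when sources have the same statistics. Adaptive solutions avoid this difficulty, but the usual kurtosis rules need of order $N^3$ samples or more to leave a random initial state.

We show that both difficulties disappear if the weight of the algebraic solution is itself learned, by a Hebbian rule with one global gating signal and a sliding threshold. We consider independent samples of an arbitrary invertible mixture. For sources with exponential tails and kurtoses bounded away from zero, all the sources are separated in one pass over $N^2$ samples, with $N^2$ stored numbers. For sparse sources with exponentially tailed amplitudes, of which $1\le s\le N/4$ are active on average, $N+s^2$ samples give any fixed accuracy in polynomial time. These bounds hold up to powers of $\log N$. They match the known threshold of low-degree methods for merely detecting one such source among Gaussian ones.

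## Introduction

Barlow proposed that sensory systems reduce redundancy, by recoding their input into statistically independent features [4]. When the input is a linear mixture of independent sources, this is the problem of blind source separation (**BSS**), or independent component analysis (**ICA**) [10]. If it is to describe a sensory system, the code must be learned from a stream of stimuli which are not kept. The number of stimuli must also remain reasonable when the number $N$ of input lines is large.

Nadal and Parga [15] placed the two classical approaches to BSS in a common framework. They showed that the algebraic solutions share one drawback: sources with equal statistics are not separated, and close statistics make the solution unstable. They noticed that the scalar weight in Cardoso's solution [8] could be replaced by other functions of the activity, but that it is hard to guarantee that a given function works. On the adaptive side, they derived rules resembling those of the **BCM** theory of plasticity [6].

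Later work has measured the cost of these approaches at large $N$. A Hebbian cell needs of order $N^3$ samples to find a symmetric source [5, 18]. A batch method based on the whole fourth order cumulant tensor needs only about $N^2$, and there is evidence that no efficient method does better [2]. For sparse sources the picture has remained incomplete. About $N\log N$ samples suffice when fewer than about $\sqrt N$ sources are active at a time [20, 7]. Beyond that point, the guarantees known to us for efficient algorithms jump to $N^2$ or more.

This paper closes both gaps with one construction, in which the weight left free in [15] is learned from the data. Section 1 gives the setting. Section 2 states the result and compares it with earlier work. Section 3 describes the algorithm and its relation to the BCM theory, and section 4 lists some open questions. The proof is in the Appendix.

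## 1 Linear mixtures of dense and sparse sources

### 1.1 Statement of the problem

The data are

$$\mathbf S(t)=\mathbf M\,\boldsymbol\sigma(t),\qquad t=1,2,\dots \tag{1}$$

where $\mathbf M$ is an unknown invertible $N\times N$ matrix. The vectors $\boldsymbol\sigma(t)$ are independent and identically distributed. Their components $\sigma_a$ are independent, with zero mean and unit variance, and their laws are unknown. We write $\zeta_a=\mathbb E\sigma_a^4-3$ for the kurtosis.

To treat dense and sparse sources together, we assume that

$$\mathbb E|\sigma_a|^q\le (Kq)^q\,\Lambda^{q/2-1}\qquad\text{for all } a \text{ and all } q\ge2. \tag{2}$$

Here $K\ge 1$ is a constant, while $\Lambda\in[1,N]$ may grow with $N$. For $\Lambda=1$, condition (2) says that the tails are at most exponential. A source which is active with probability $1/\Lambda$, with an amplitude of order $\sqrt\Lambda$, is the typical example for large $\Lambda$. Its kurtosis is of order $\Lambda$. Thus

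$$s=N/\Lambda$$

plays the role of the number of active sources. Exact zeros are not required.

We fix $\kappa\in(0,1]$ and call source $a$ a *target* if $|\zeta_a|\ge\kappa\Lambda$. The other sources may be Gaussian. We seek couplings $\mathbf J$ such that the outputs $\mathbf h=\mathbf J\mathbf S$ reproduce every target, up to order and sign.

### 1.2 Whitening and weighted correlations

The stream is cut into windows of $n$ samples, and $\langle\cdot\rangle$ denotes the average over one window. The first window is used to whiten all later data:

$$x=\langle\mathbf S\mathbf S^T\rangle^{-1/2}\,\mathbf S .$$

Suppose for the moment that whitening is exact, and use the unknown orthonormal basis in which $x=\boldsymbol\sigma$. A symmetric matrix $W$ defines a weight $Q=x^TWx$, and independence gives

$$\mathbb E\big[(Q-\mathbb EQ)\,xx^T\big]-2W=\mathrm{diag}(\zeta_aW_{aa}). \tag{3}$$

The left side can be measured in any basis. Its eigenvectors are the sources, provided that the numbers $\zeta_aW_{aa}$ are distinct.

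The following orders of magnitude motivate the construction. They are not part of the proof.

1. Cardoso's solution is $W=\mathbf 1_N$. It gives no information when the kurtoses are equal.

2. Take dense sources with equal kurtoses, and choose $W$ blindly. The $W_{aa}$ then differ by about $\|W\|_F/N$, where $\|\cdot\|_F$ is the Frobenius norm. The sampling error in (3) has operator norm about $\|W\|_F\sqrt{N/n}$. The differences emerge only at $n\sim N^3$.

3. Suppose instead that $W$ is nearly diagonal, with $k$ entries of order one. Then $Q$ has variance about $\Lambda k$, and the relative error in (3) is about $\sqrt{ks/n}$. For $k\sim s$, it is enough to have $n\sim s^2$.

A good weight is therefore diagonal in the very basis we are looking for. We will show that it can be learned before any source has been identified.

## 2 Separation from a short stream

### 2.1 Main result

**Theorem 1** *There are constants $C$ and $N_0$, depending only on $K$ and $\kappa$, with the following property. Let $N\ge N_0$, $1\le\Lambda\le N$ and $1/N\le\varepsilon\le1/2$, and let the data be as in section 1.1. Given $K,\kappa,\Lambda,\varepsilon$, the algorithm of section 3.2 reads*

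$$T\le\Big(\frac{N^2}{\Lambda^2}+\frac N{\varepsilon^2}\Big)(\log N)^C \tag{4}$$

*samples, once each. With probability at least $1-1/N$, it returns couplings $\mathbf J$ such that:*

- *(i) each output reproduces a different source: there are distinct indices $a_i$ and signs for which $\mathbb E(h_i\mp\sigma_{a_i})^2\le\varepsilon^2$ on a new sample;*

- *(ii) every target is among the $a_i$.*

*The algorithm stores at most $\Lambda N^2(\log N)^C$ real numbers, and performs at most $T\Lambda N^2(\log N)^C$ arithmetic operations.*

We count the diagonalization of a symmetric matrix as $O(N^3)$ operations. There is no condition on the conditioning of $\mathbf M$, on the signs of the kurtoses, or on their differences.

Two cases are of particular interest. We write $\tilde O$ for bounds valid up to powers of $\log N$.

**Corollary 1 (dense sources)** *Let (2) hold with $\Lambda=1$, and let $|\zeta_a|\ge\kappa$ for all $a$. With probability at least $1-1/N$, all $N$ sources are recovered with mean square error at most $1/N$. This takes one pass over $\tilde O(N^2)$ samples, $\tilde O(N^2)$ stored numbers and $\tilde O(N^4)$ operations.*

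This is Theorem 1 with $\varepsilon=N^{-1/2}$.

**Corollary 2 (sparse sources)** *Let $1\le s\le N/4$. Let $\sigma_a$ equal $\sqrt{N/s}\,g_a$ with probability $s/N$, and zero otherwise, where $g_a$ has zero mean, unit variance and $\mathbb E|g_a|^q\le(Kq)^q$ for $q\ge2$. With probability at least $1-1/N$, all $N$ sources are recovered with mean square error at most $\varepsilon^2$, in polynomial time, from $\tilde O(s^2+N/\varepsilon^2)$ samples.*

Indeed (2) holds with $\Lambda=N/s\ge4$, and $\zeta_a\ge\Lambda-3\ge\Lambda/4$.

We add three remarks.

1. In Corollary 1 the memory is, up to logarithms, that needed to write down $\mathbf J$. If samples are processed in blocks of $N$, all averages become matrix products. Fast matrix multiplication then brings the operation count down to $\tilde O(N^{3.38})$.

2. Theorem 1 covers one sparse source mixed with $N-1$ Gaussian ones. In that situation, Mao and Wein [14] proved that low-degree polynomials, and with them a large class of spectral methods, cannot even detect the source from much fewer than $s^2$ samples. For dense sources, Auddy and Yuan [2] give a low-degree bound of order $N^2$, and show that $\sqrt{N/T}$ is the best possible accuracy.

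3. These bounds are evidence that the term $N^2/\Lambda^2$ cannot be improved over the class covered by Theorem 1. They are not a proof against every efficient algorithm, and we prove no new lower bound.

### 2.2 Comparison with other approaches

*Adaptive rules.* The $N^3$ time scale of Hebbian ICA was derived by Basalyga and Rattray [5]. Li and Jordan [13] prove convergence of an online kurtosis rule from about $N^4$ samples. Ricci, Bardone and Goldt [18] reach $N^2$ with a smoothed cost, for one non Gaussian direction in a Gaussian background. Corollary 1 reaches this scale for all $N$ sources at once, even when they are identically distributed.

*Batch methods.* The closest result for dense sources is that of Auddy and Yuan [2]. They obtain about $N^2$ samples under weaker tail conditions than ours, by working with the $N^2\times N^2$ matrix of fourth moments. Their moments are bounded independently of $N$, so the gain from sparseness does not appear. We store neither that matrix nor the data.

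Vempala and Xiao [24] use recursively reweighted covariance matrices, and state a nearly linear sample bound for dense sources. We do not see how to reconcile that statement with the later lower bound of [2], since their weights $e^{iu\cdot x}$ have a mean that becomes exponentially small as $|u|^2$ grows. We therefore take [2] as the benchmark.

*Sparse sources.* This case is also known as complete dictionary learning. Linear programming gives exact recovery from $O(N\log N)$ samples when $s$ is below a constant times $\sqrt N$ [20, 7]. For larger $s$, the nonconvex method of [21] needs a high power of $N$. Schramm and Steurer [19] need $\tilde O(N^3)$ samples in a model which allows dependent coefficients, and suggest $N^2$ as the true order. Zhai et al. [26] show that $\tilde O(sN)$ samples locate the global optimum of a fourth order cost, without a proof that their algorithm reaches it from a general starting point. At $s=N^{0.6}$, for example, Corollary 2 needs only $\tilde O(N^{1.2})$ samples for any fixed accuracy.

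*Borrowed ideas.* The map (3) and its eigenmatrices are classical [9]. Power iteration on fresh windows is studied in [11]. Reading components from random combinations of matrices is used in [19, 2], and weighting correlations by a sample in [1, 16]. Our final polishing is the iteration of [12].

The new point is that a few random elements of the span of the source eigenmatrices can be learned without estimating that span. This works because the sampling error which persists is much smaller than the error which is erased.

## 3 A learned algebraic solution

### 3.1 The updating rule

Given $W$, one window is used to set the threshold $\theta=\langle x^TWx\rangle$. The next window gives

$$\mathcal H(W)=\frac1\Lambda\Big(\big\langle(x^TWx-\theta)\,xx^T\big\rangle-2W\Big). \tag{5}$$

Successive applications of $\mathcal H$ always use new windows. Matrices learned in parallel share the same windows.

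By (3), $\mathcal H$ ideally erases the off-diagonal part of $W$ and multiplies $W_{aa}$ by $c_a=\zeta_a/\Lambda$. From (2), $|c_a|\le K_1:=(4K)^4$. Plain iteration would favour the largest kurtoses. To put all targets on the same footing, we define a *round* by

$$V_0=0,\qquad V_{j+1}=V_j+K_1^{-2}\,\mathcal H\big(\mathcal H(W-V_j)\big),\qquad W\leftarrow V_m, \tag{6}$$

with $m=\lceil3(K_1/\kappa)^2\log\log N\rceil$. Ideally a round multiplies $W_{aa}$ by

$$\Phi_a=1-(1-c_a^2/K_1^2)^m .$$

We have $0\le\Phi_a\le\min(1,mc_a^2)$ for every source, and $\Phi_a\ge1-(\log N)^{-3}$ for every target. To *train* a matrix is to apply $r=\lceil\log N\rceil+1$ rounds to it.

### 3.2 The algorithm

Set $R=\max(1,\sqrt N/\Lambda)$. The window length is

$$n=\big\lceil N(R^2+\varepsilon^{-2})(\log N)^{C_0}\big\rceil,$$

where $C_0$ is a large constant. After whitening there are four steps.

1. **Seeds.** Read $\lceil\Lambda\log^2N\rceil$ samples. For each such seed $x_0$, train the matrix $x_0x_0^T/\Lambda$. Let $F$ be the projector onto the eigenvectors of the result whose eigenvalues are at least $\kappa/8$. If $\Lambda=1$, one may skip this step and use the single projector $F=\mathbf 1_N$.

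2. **Weights.** For each $F$, train $L=\lceil\log^4N\rceil$ matrices $FG_lF$. Here the $G_l$ are the symmetric parts of independent matrices with independent standard Gaussian entries. Call the results $W_1,\dots,W_L$.

3. **Reading.** For each $F$, draw $\lceil N\log^2N\rceil$ vectors $\alpha\sim\mathcal N(0,\mathbf 1_L/L)$, one at a time, and form $W(\alpha)=\sum_l\alpha_lW_l$. If its two largest absolute eigenvalues differ by at least $1/\log N$, its leading unit eigenvector $w$ is a candidate. Keep a candidate if $|w\cdot w'|<1/2$ for every $w'$ kept so far.

4. **Polishing.** For each kept $w$, repeat $\lceil3\log N\rceil$ times, on new windows, the update $w\leftarrow\langle(w\cdot x)^3x\rangle-3w$ followed by normalization. The outputs are the $h=w\cdot x$.

### 3.3 Sketch of the proof

Each application of (5) adds a sampling error to $W$. The off-diagonal part of this error is erased at the next step, where it only adds to the fluctuations of the weight. This feedback is a contraction as soon as $n$ is large compared with $N+s^2$.

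The diagonal part of the error is never erased. In the appropriate norm, however, it is smaller by a factor $R$. This is exactly the factor by which the initial matrix exceeds its own diagonal. Training therefore extracts the diagonal of the initial matrix, in the unknown source basis, almost unchanged.

For a seed, this diagonal marks the roughly $s$ sources active in that sample. For $FG_lF$, it assigns a Gaussian label to each of these sources. In a random combination of the labels, each marked target has a chance of about $1/N$ of being the largest by a clear margin. It is then read as a leading eigenvector.

### 3.4 Link with the BCM theory

Apart from a linear decay, the rule (5) changes the coupling $W_{jk}$ by an amount proportional to

$$(Q-\theta)\,x_jx_k .$$

This is a Hebbian product, whose sign is set by comparing an activity with a threshold that follows its recent average. Such a sliding threshold is the characteristic feature of the BCM theory [6].

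Here the activity $Q$ is one scalar shared by the whole matrix. One may see it as a third, modulatory factor, or as the output of a quadratic cell in the sense of [22]. A three-factor network based on Cardoso's solution was proposed in [3]. In our case the modulatory signal is itself learned, and this is what removes the need for distinct kurtoses. We do not claim a local implementation of the whitening or of the eigenvector computations.

## 4 Possible extensions

Theorem 1 uses the fourth cumulant only. It remains to find the best one-pass sample size for sources whose first nonzero cumulant has another order. We also do not know whether the memory can be reduced to $\tilde O(N^2)$ for every $\Lambda$, at the same sample size. Finally, mixtures with more sources than sensors would need a new argument, since whitening no longer makes them orthogonal.

## 5 Conclusion

The common drawback of the algebraic solutions comes from fixing the weight in advance. When the weight is learned, identically distributed sources cause no difficulty, and one pass is enough. Under the tail condition (2), all sources with kurtosis of order $\Lambda$ are found from about $N+(N/\Lambda)^2$ samples. The result is asymptotic: the logarithmic factors have not been optimized, and we report no simulations.

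## Appendix: proof of theorem 1

### A.1 Conventions and tools

Set $\omega=\sqrt{N/n}$ and $\delta=R\omega$. We will use $s/\Lambda\le R^2$ and $R^2\Lambda\le N$.

We write $X\lesssim Y$ for $X\le C(\log N)^CY$, where $C$ depends on $K$ and $\kappa$ but not on $C_0$. We choose $C_0$ last, and then $N_0$. Since $\delta\le(\log N)^{-C_0/2}$, any quantity $\lesssim\delta$ can be made smaller than any prescribed power of $1/\log N$. For large $N$ we have $N\le n\le N^4$.

"With high probability" (whp) means with conditional probability at least $1-N^{-10}$, given the past. Fewer than $N^5$ such events are used, so they all hold with probability at least $1-1/N$.

The Euclidean, operator and $L^q$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$. We use three published inequalities.

- **Rosenthal's inequality** [17]. For independent centered vectors $X_i$ in a Euclidean space and $q\ge2$,
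$$\Big\|\sum_i X_i\Big\|_q\le Cq\Big[\Big(\sum_i\mathbb E|X_i|^2\Big)^{1/2}+\big\|\max_i|X_i|\big\|_q\Big].$$

- **Decoupling** [25, Theorem 6.1.1]. If $B$ has zero diagonal and $\sigma'$ is an independent copy of $\sigma$, then $\|\sigma^TB\sigma\|_q\le4\|\sigma^TB\sigma'\|_q$.

- **Bernstein's inequality** [23]. Let $Y$ be a random symmetric matrix of size at most $N+1$, with $\|Y\|\le b$ and $\|\mathbb EY^2\|\le v$. The average of $n$ independent copies satisfies, whp,
$$\|\langle Y\rangle-\mathbb EY\|\le C\big(\sqrt{v\log N/n}+b\log N/n\big).$$
This includes scalars and, by symmetric dilation, vectors with $v=\mathbb E|Y|^2$.

Let $B^d$ be the diagonal part of a symmetric matrix $B$, and let $e_a$ be the basis vectors. We measure weights and errors with the two norms

$$\nu(B)=\frac{\|B\|_F}\Lambda+\frac{\|B^d\|_F}{\sqrt\Lambda}+\frac R{\sqrt\Lambda}\max_a|Be_a|+R\max_{a,b}|B_{ab}|,\qquad [E]=\|E\|+\nu(E^d).$$

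Term by term, one checks that $\nu(B^d)\le\nu(B)$ and

$$R\|B^d\|\le\nu(B^d)\le\frac{2\|B^d\|_F}{\sqrt\Lambda}+2R\|B^d\|,\qquad\nu(E)\le3R\,[E]. \tag{7}$$

The last inequality uses $\|E\|_F\le\sqrt N\|E\|$. On diagonal matrices, both norms increase with the absolute values of the entries.

**Lemma 1** *Let $q=\lceil100\log N\rceil$. For a fixed vector $u$ and a fixed symmetric $B$, with $Q_0=\sigma^TB\sigma-\mathrm{Tr}\,B$,*

$$\big\||\sigma|^2\big\|_q\lesssim N,\qquad\|u\cdot\sigma\|_q\lesssim\sqrt\Lambda\,|u|,\qquad\|Q_0\|_q\lesssim\Lambda\,\nu(B).$$

*Proof.* Taking a maximum over $N$ variables costs only a constant factor in $L^q$ or $L^{2q}$. Hence (2) gives $\|\max_a|\sigma_a|\|_{2q}\lesssim\sqrt\Lambda$. Also $\mathbb E\sigma_a^4\le K_1\Lambda$. For fixed vectors $u_a$ and numbers $d_a$, Rosenthal's inequality then gives

$$\Big\|\sum_a\sigma_au_a\Big\|_q\lesssim\Big(\sum_a|u_a|^2\Big)^{1/2}+\sqrt\Lambda\max_a|u_a|, \tag{8}$$

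$$\Big\|\sum_ad_a(\sigma_a^2-1)\Big\|_q\lesssim\sqrt\Lambda\,|d|+\Lambda\max_a|d_a|. \tag{9}$$

Since $\Lambda\le N$, these prove the first two claims. They also bound the diagonal part of $Q_0$.

For $B_0=B-B^d$, we decouple and apply (8), first to $\sigma$ and then to $\sigma'$:

$$\begin{aligned}\|\sigma^TB_0\sigma\|_q&\lesssim\big\||B_0\sigma'|\big\|_q+\sqrt\Lambda\,\big\|\max_a|(B_0\sigma')_a|\big\|_q\\&\lesssim\|B\|_F+\sqrt\Lambda\max_a|Be_a|+\Lambda\max_{a,b}|B_{ab}|\le\Lambda\nu(B).\qquad\square\end{aligned}$$

*Truncation.* By Markov's inequality, each bound of Lemma 1 holds pointwise, with an extra factor $e$, outside an event of probability $N^{-100}$. Before using Bernstein's inequality, we set each summand to zero on these exceptional events. Whp, no summand in the window is changed.

Our summands are products of at most four of the quantities in Lemma 1. If $b$ is the pointwise bound so obtained, Hölder's inequality shows that truncation moves the expectation by $\lesssim bN^{-49}\le b/n$. We may therefore use Lemma 1 as a pointwise bound when computing $b$ and $v$.

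*Whitening.* For $Y=\sigma\sigma^T$ we get $b,v\lesssim N$. Thus $\|\langle\sigma\sigma^T\rangle-\mathbf 1_N\|\lesssim\omega$ whp in each window.

The whitened input is $x=A\sigma$, where $\Gamma:=A^TA$ is the inverse of $\langle\sigma\sigma^T\rangle$ on the first window. All later steps commute, in distribution, with orthogonal changes of the input basis. By the polar decomposition we may thus assume

$$A=\Gamma^{1/2},\qquad\|A-\mathbf 1_N\|\lesssim\omega,\qquad\|\Gamma-\mathbf 1_N\|\lesssim\omega .$$

To each $W$ we associate $B=AWA$, so that $x^TWx=\sigma^TB\sigma$. We write $c$ and $\Phi$ for the diagonal matrices with entries $c_a$ and $\Phi_a$.

### A.2 One update

**Lemma 2** *If $W$ depends only on the past, then whp*

$$A\,\mathcal H(W)\,A=cB^d+E,\qquad[E]\lesssim\omega\,\nu(B).$$

*Proof.* Write $\nu=\nu(B)$. The threshold is $\theta=\mathrm{Tr}\,B+\bar Q$, where $\bar Q$ is a window average of $Q_0$. Whp, $|\bar Q|\lesssim\Lambda\nu/\sqrt n$.

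By independence, $\mathbb E[Q_0\sigma\sigma^T]=2B+\Lambda cB^d$. Therefore

$$E=\Gamma Z\Gamma+\big(\Gamma cB^d\Gamma-cB^d\big)+\frac2\Lambda\big(\Gamma B\Gamma-B\big), \tag{10}$$

where

$$Z=\Lambda^{-1}\big(\langle(Q_0-\bar Q)\sigma\sigma^T\rangle-\mathbb E[Q_0\sigma\sigma^T]\big).$$

By (7), it is enough to show that each of the three terms $X$ in (10) satisfies

$$\|X\|\lesssim\omega\nu,\qquad\|X^d\|_F\lesssim\sqrt\Lambda\,\omega\nu,\qquad\|X^d\|\lesssim\omega\nu/R. \tag{11}$$

*First term.* The contribution of $\bar Q$ to $Z$ has operator norm $\lesssim\nu/\sqrt n$.

For $Y=\Lambda^{-1}Q_0\sigma\sigma^T$, we have $b\lesssim N\nu$. Since $Y^2=\Lambda^{-2}Q_0^2|\sigma|^2\sigma\sigma^T$ and $\mathbb E\sigma\sigma^T=\mathbf 1_N$, we also have $v\lesssim N\nu^2$. Bernstein's inequality gives $\|Z\|\lesssim\omega\nu$.

Next take $u=\Gamma e_a$ and the scalar $Y=\Lambda^{-1}Q_0(u\cdot\sigma)^2$. Then $b\lesssim\Lambda\nu$ and $v\lesssim\Lambda\nu^2\,\mathbb E(u\cdot\sigma)^2\lesssim\Lambda\nu^2$. Since $\Lambda\le n$, we get for every $a$

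$$|(\Gamma Z\Gamma)_{aa}|\lesssim\nu\sqrt{\Lambda/n}=\omega\nu\sqrt{\Lambda/N}.$$

This gives the second bound in (11). It also gives the third, because $R^2\Lambda\le N$.

*Second term.* Its operator norm is $\lesssim\omega\|B^d\|\le\omega\nu/R$. Its Frobenius norm is $\lesssim\omega\|B^d\|_F\le\sqrt\Lambda\,\omega\nu$.

*Third term.* Its Frobenius norm is $\lesssim\omega\|B\|_F/\Lambda\le\omega\nu$, which gives the first two bounds. With $\Delta=(\Gamma-\mathbf 1_N)e_a$, its $a$th diagonal entry is $2\Lambda^{-1}(2\Delta^TBe_a+\Delta^TB\Delta)$. In absolute value this is

$$\lesssim\frac{\omega|Be_a|+\omega^2\|B\|_F}\Lambda\le\frac{\omega\nu}R+\omega^2\nu\le\frac{2\omega\nu}R,$$

since $\omega R\le1$. $\square$

### A.3 Training

**Lemma 3** *Suppose that the initial matrix satisfies $|B_{ab}|\lesssim f_af_b$, where $0\le f_a\lesssim1$ and $\sum_af_a^2\lesssim s$. On the events of Lemma 2, the trained matrix $W^*$ satisfies*

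$$\|W^*-\Phi^rB^d\|\lesssim\delta .$$

*Proof.* We first treat one round, started from any $B$. By (7), the error in Lemma 2 has $\nu(E)\lesssim\delta\nu(B)$. Two applications of that lemma therefore send any $B'$ to $c^2B'^d+E$, with $[E]\lesssim\omega\nu(B')$.

Put $\lambda=c^2/K_1^2$, whose entries lie in $[0,1]$, and $U_j=AV_jA$. The recursion (6) becomes

$$U_{j+1}=U_j+\lambda(B-U_j)^d+E_j,\qquad[E_j]\lesssim\omega\,\nu(B-U_j).$$

The deviation $X_j=U_j-(1-(1-\lambda)^j)B^d$ obeys $X_0=0$ and

$$X_{j+1}=X_j-\lambda X_j^d+E_j.$$

Before $E_j$ is added, the diagonal part is contracted and the off-diagonal part is unchanged. Hence $[X_j]\le3\sum_{i<j}[E_i]$.

We also have $\nu(B-U_j)\le2\nu(B)+3R[X_j]$. Since $m\lesssim1$ and $\delta$ is small, induction on $j$ gives $\nu(B-U_j)\le3\nu(B)$ and $[X_j]\lesssim\omega\nu(B)$ for all $j\le m$.

Now let $B_i$ be the state after $i$ rounds, with $B_0=B$. We have just shown that

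$$B_{i+1}=\Phi B_i^d+D_i,\qquad[D_i]\lesssim\omega\,\nu(B_i). \tag{12}$$

For $C_0$ large, (7) gives $\nu(D_i)\le\nu(B_i)/r$.

The hypothesis implies that $\|B\|_F\lesssim s$, that $\|B^d\|_F$ and $\max_a|Be_a|$ are $\lesssim\sqrt s$, and that all entries are $\lesssim1$. Since $s/\Lambda\le R^2$,

$$\nu(B)\lesssim R^2,\qquad\nu(B^d)\lesssim R .$$

From (12), $\nu(B_{i+1})\le(1+1/r)\nu(B_i)$. So $\nu(B_i)\lesssim R^2$ for all $i\le r$. Summing the diagonal errors,

$$\nu\big(B_i^d-\Phi^iB^d\big)\le\sum_{j<i}[D_j]\lesssim\omega R^2=\delta R. \tag{13}$$

In particular $\nu(B_i^d)\lesssim R$ for all $i\le r$.

We use (12) once more, in the form $\nu(B_{i+1})\le\nu(B_i^d)+\nu(B_i)/r$. It gives

$$\nu(B_{r-1})\lesssim R+r^{-(r-1)}R^2\lesssim R .$$

Thus $\|D_{r-1}\|\lesssim\omega R=\delta$. By (13) and (7), $\|B_{r-1}^d-\Phi^{r-1}B^d\|\lesssim\delta$ as well. Hence $\|B_r-\Phi^rB^d\|\lesssim\delta$.

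Finally $\|B_r\|\lesssim1$, so $W^*=A^{-1}B_rA^{-1}$ differs from $B_r$ by $\lesssim\omega\le\delta$ in operator norm. $\square$

From now on we write $\phi_a=\Phi_a^r$. For a target, $\phi_a\ge1-2(\log N)^{-2}$.

### A.4 Seeds

**Lemma 4** *Whp, every projector $F$ of step 1 has rank $\lesssim s$, and for every target $a$ at least one of them satisfies $|Fe_a-e_a|\lesssim\delta$.*

*Proof.* If $\Lambda=1$ and $F=\mathbf 1_N$, there is nothing to prove.

For a seed with source vector $\sigma$, the initial matrix is $B=yy^T$, with $y=\Gamma\sigma/\sqrt\Lambda$. By Lemma 1,

$$|y|^2\lesssim s,\qquad|y_b|\lesssim1,\qquad|y_b-\sigma_b/\sqrt\Lambda|\lesssim\omega\quad\text{for all }b.$$

Lemma 3 applies with $f_b=|y_b|$, and gives $\|W^*-\mathrm{diag}(\phi_by_b^2)\|\lesssim\delta$. By Weyl's inequality, the rank of $F$ is at most the number of $b$ with $y_b^2\ge\kappa/16$. This number is $\lesssim s$.

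Let $a$ be a target. Then $\mathbb E\sigma_a^4\ge\kappa\Lambda/2$. This is clear if $\zeta_a>0$. If $\zeta_a<0$, it follows from $\kappa\Lambda\le|\zeta_a|\le2\le2\mathbb E\sigma_a^4$.

The event $\sigma_a^2<\kappa\Lambda/4$ contributes at most $\kappa\Lambda/4$ to $\mathbb E\sigma_a^4$. By the Cauchy–Schwarz inequality and (2),

$$\mathbb P(\sigma_a^2\ge\kappa\Lambda/4)\ge\frac{(\kappa\Lambda/4)^2}{\mathbb E\sigma_a^8}\ge\frac{\kappa^2}{16(8K)^8\Lambda}.$$

So whp some seed has $\sigma_a^2\ge\kappa\Lambda/4$, and for this seed $\mu:=\phi_ay_a^2\ge\kappa/5$. The eigenvalues of $W^*$ on the kernel of $F$ are below $\kappa/8$. Therefore

$$(\kappa/5-\kappa/8)\,|e_a-Fe_a|\le|(W^*-\mu)e_a|\lesssim\delta.\qquad\square$$

### A.5 Reading

**Lemma 5** *Whp, every candidate of step 3 lies within $\lesssim\delta$ of some $\pm e_b$ with $1/|c_b|\lesssim1$. Moreover, every target has a candidate.*

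*Proof.* Fix $F$ and put $u_b=FAe_b$. Then $|u_b|\le\|A\|$ and $\sum_b|u_b|^2\lesssim s$. The initial matrix $AFG_lFA$ has the Gaussian entries $u_a^TG_lu_b$, which whp are $\lesssim|u_a||u_b|$ in absolute value. Lemma 3 applies with $f_b=|u_b|$.

Also $\sum_l|\alpha_l|\lesssim1$ whp. Therefore

$$\|W(\alpha)-\mathrm{diag}(z)\|\lesssim\delta,\qquad z_b=\sum_l\alpha_lg_{bl},\qquad g_{bl}=\phi_b\,u_b^TG_lu_b, \tag{14}$$

and $|z_b|\lesssim\phi_b\le mc_b^2$.

*Candidates are sources.* Suppose that the two largest absolute eigenvalues of $W(\alpha)$ differ by at least $1/(2\log N)$. Let $(\mu,w)$ be the leading eigenpair, and let $b$ maximize $|z_b|$.

By (14) and Weyl's inequality, $|z_b|\ge1/(4\log N)$, and $|\mu|-|z_{b'}|\ge1/(4\log N)$ for every $b'\ne b$. The first fact gives $1/|c_b|\lesssim1$. The second, together with $|(\mathrm{diag}(z)-\mu)w|\lesssim\delta$, gives $|w\mp e_b|\lesssim\delta$.

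*Targets are found.* Let $a$ be a target, and take $F$ as in Lemma 4. The vectors $(g_{bl})_b$, for $l=1,\dots,L$, are independent centered Gaussian vectors with covariance $\phi_b\phi_{b'}(u_b\cdot u_{b'})^2$. We have $|u_a-e_a|\lesssim\delta$, and hence $|u_a\cdot u_b|=|u_a\cdot Ae_b|\lesssim\delta$ for $b\ne a$.

Given the $g_{bl}$, the vector $z$ is centered Gaussian with covariance $\Sigma_{bb'}=L^{-1}\sum_lg_{bl}g_{b'l}$. By the usual chi-square tail bounds, whp all these entries lie within $C\sqrt{\log N/L}$ of their means. With $\beta=1/\log N$, it follows that

$$|\Sigma_{aa}-1|\le\beta,\qquad\Sigma_{bb}\le1+\beta,\qquad|\Sigma_{ab}|\le\beta\quad(b\ne a).$$

For $b\ne a$ write $z_b=\rho_bz_a+z_b'$, where the vector $z'$ is independent of $z_a$. Then $|\rho_b|\le2\beta$, and $z_b'$ has variance at most $1+\beta$.

Let $\tau^2=2(1+\beta)\log(4N)$. A union bound gives $\max_b|z_b'|\le\tau$ with probability at least $1/2$. Independently,

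$$\mathbb P\Big(\tau+\frac6\tau\le z_a\le\tau+\frac7\tau\Big)\ge\frac1{3\tau}\exp\Big(-\frac{(\tau+7/\tau)^2}{2(1-\beta)}\Big)\ge\frac1{C\tau N}.$$

Suppose that both events hold. Since $\beta\tau^2\to2$, for large $N$ and all $b\neq a$ we have

$$|z_b|\le\tau+2\beta(\tau+7/\tau)\le\tau+5/\tau\le z_a-1/\tau .$$

This margin is much larger than $1/\log N$, so the draw gives a candidate close to $\pm e_a$. The probability that none of the draws does so is at most $\exp(-\log^2N/(C\tau))\le N^{-10}$. $\square$

By Lemma 5, the test $|w\cdot w'|<1/2$ keeps exactly one vector for each source that has a candidate.

### A.6 Polishing and cost

Let $w$ be a unit vector depending only on the past, and put $u=Aw$. With cubes of vectors taken entrywise,

$$\mathbb E[(w\cdot x)^3x]=A\big(\Lambda c\,u^3+3|u|^2u\big).$$

For $Y=\Lambda^{-1}(w\cdot x)^3x$, truncation gives $b\lesssim\sqrt{\Lambda N}$ and $v\lesssim N\,\mathbb E(w\cdot x)^2\lesssim N$. Using $\|A-\mathbf 1_N\|\lesssim\omega$, we obtain whp

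$$\Big|\Lambda^{-1}\big(\langle(w\cdot x)^3x\rangle-3w\big)-c\,w^3\Big|\lesssim\omega .$$

Let $w$ be at distance $\eta\lesssim\delta$ from $\pm e_a$, with $1/|c_a|\lesssim1$. The $a$th entry of $cw^3$ is at least $|c_a|/2$ in absolute value. The other entries have total norm at most $K_1\eta^3$. After normalization, the distance to $\pm e_a$ is therefore $\lesssim\eta^3+\omega$.

For $C_0$ large, this is at most $\eta/2$ plus a term $\lesssim\omega$. Since $\omega\ge N^{-3/2}$, the distance after $\lceil3\log N\rceil$ steps is $\lesssim\omega$. For the output $h=w\cdot x$,

$$\mathbb E(h\mp\sigma_a)^2=|Aw\mp e_a|^2\lesssim\omega^2\le\varepsilon^2(\log N)^{-C_0}.$$

The left side is at most $\varepsilon^2$ for $C_0$ large. This proves (i) and (ii).

The algorithm uses $O(mr)$ windows besides the seeds, and $NR^2\le N+N^2/\Lambda^2$. This gives (4). At any time it holds $\lesssim\Lambda$ matrices and at most $N$ kept vectors. Each sample costs $\lesssim\Lambda N^2$ operations.

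Step 3 needs no full diagonalization. Since $\|W(\alpha)\|\lesssim1$, we can run the power method on $W(\alpha)^2$ from a Gaussian vector, and run it again after projecting out the result. With $\lesssim1$ matrix–vector products, this whp accepts every gap above $2/\log N$ and rejects every gap below $1/(2\log N)$. When it accepts, it gives the leading eigenvector to accuracy $N^{-2}$. The proof of Lemma 5 allows these tolerances.

The reading, the comparisons between candidates and the diagonalizations of step 1 thus cost $\lesssim\Lambda N^3\le T\Lambda N^2$ operations in all. This completes the proof. $\square$
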